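\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ms}[1]{\{\!\{#1\}\!\}}

\title{How Many 3D Graphs Can One 2-Layer 3-WL Tree Generate?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A WL label can be judged by the number of graphs that are consistent with it. After one round of 3-FWL, the label of a triangle in a 3D graph locates each of the $n$ other nodes up to a reflection, so it generates at most $2^n$ graphs. After one round of 3-WL the distances must first be grouped by node, and Xu asked whether a wrong grouping can produce new tetrahedra. This paper shows that it can, and determines the worst case. With Xu's sorted initial colors, the largest number of non-congruent 3D graphs generated by the one-round label of one triangle is $((4\sqrt2/e^2+o(1))\sqrt n)^n$. With ordered initial colors the constant is $2/e^2$. We also construct graphs in which almost every triangle has a wrong grouping, and show that detecting one is NP-complete. These results concern single labels after one round, not the multiset of all labels.
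\end{abstract}

\section{WL trees and graph generation}

A \emph{3D graph} is a finite set of distinct points of $\mathbb R^3$, in which every pair is labeled by its distance. Isomorphism is congruence. We consider two initial colors $c^0$ for a 3-tuple $(a,b,c)$. The \emph{ordered} color is $(d(b,c),d(c,a),d(a,b))$. The \emph{sorted} color, called RGB in [1], lists the same three numbers in increasing order. Let $\Phi_i(v,j)$ be the tuple $v$ with its $i$-th entry replaced by $j$. One round of 3-WL gives the label
\[
c^1_v=\Big(c^0_v,\ \ms{c^0_{\Phi_1(v,j)}}_j,\ \ms{c^0_{\Phi_2(v,j)}}_j,\ \ms{c^0_{\Phi_3(v,j)}}_j\Big),
\]
where $j$ runs over all nodes. This label is the \emph{2-layer tree} of $v$. In 3-FWL, the three colors that belong to the same $j$ are instead kept together.

A \emph{root} is a 3-tuple of non-collinear nodes, and the remaining nodes are \emph{external}. A label \emph{generates} every 3D graph that has a tuple with this label. Xu [1] studies 3-FWL by generating the graph from the tree of one root. For 3-WL, he asks whether the three multisets in $c^1_v$ can be regrouped into new tetrahedra, and proposes an ``edge equality analysis'' to decide this. His two examples yield none, and he observes that each regrouping forces equalities between edge lengths.

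We determine how far this approach can go. Theorem~\ref{count} gives the largest number of graphs generated by one 2-layer tree, up to a factor $e^{o(n)}$. Theorem~\ref{roots} shows that almost all roots of a graph can be ambiguous at once. Theorem~\ref{np} shows that the regrouping question is NP-complete.

Earlier work concerns the multiset of all labels. Delle Rose et al.\ [2] proved that three rounds of 2-FWL distinguish all 3D graphs. Hence 3-WL with ordered colors does so too, given enough rounds. They also proved that one round of 3-FWL is enough; see [3, 4] for related results. In contrast, 2-WL fails for any number of rounds [5]. We know of no earlier estimate for the number of graphs generated by one 3-WL label. Our counting methods come from the enumeration of Latin squares and designs, and are credited where they are used.

\section{Tricks in the 2-layer tree}

\subsection{What the label records}

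Fix a root $v=(a,b,c)$ with $n$ external nodes. The \emph{row} of a point $j$ is
\[
(x,y,z)=\big(d(a,j)^2,\ d(b,j)^2,\ d(c,j)^2\big).
\]
With sorted colors, $c^1_v$ is equivalent to the ordered side lengths of $v$ together with three multisets of unordered pairs, taken over the external nodes:
\begin{equation}\label{pairs}
E_1=\ms{\{y,z\}},\qquad E_2=\ms{\{z,x\}},\qquad E_3=\ms{\{x,y\}}.
\end{equation}
The two entries of a pair may be equal. This is the common-edge observation of [1]. In the $i$-th multiset of $c^1_v$, the two colors containing a zero are $(0,\ell,\ell)$, where $\ell$ is the $i$-th side of $v$. Delete these and one copy of $c^0_v$, and remove one $\ell$ from each remaining color. Squaring what is left gives $E_i$, and these steps can be reversed. With ordered colors the same statement holds with ordered pairs.

A \emph{grouping} is a multiset of $n$ triples $(x,y,z)$ whose pairs form $E_1,E_2,E_3$. It is \emph{realizable} if it is the multiset of external rows of some 3D graph with the same root. The three pairs of one triple determine that triple, because they give $y+z$, $z+x$ and $x+y$. So 3-FWL records the true grouping, while 3-WL records only \eqref{pairs}.

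\subsection{Placing rows in space}\label{place}

For $\tau=(x,y,z)\in\mathbb R^3$, there is a unique point $u(\tau)$ of the root plane such that
\[
x-|u(\tau)-a|^2=y-|u(\tau)-b|^2=z-|u(\tau)-c|^2,
\]
since these are two independent linear equations. Call the common value $Q(\tau)$. The points with row $\tau$ are those at signed distance $\pm\sqrt{Q(\tau)}$ from the plane, with foot $u(\tau)$. There are two if $Q(\tau)>0$, one if $Q(\tau)=0$, and none otherwise. The choice between the two is the \emph{symmetry trick} of [1].

The map $u$ is affine, and the kernel of its linear part is spanned by $\one=(1,1,1)$. Therefore
\begin{equation}\label{shift}
Q(\tau+\lambda\one)=Q(\tau)+\lambda .
\end{equation}
Given finitely many triples, we can add one large constant to all their entries, so that each triple has two positions off the root plane. This shift preserves all equalities between entries.

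\subsection{Turn-over tricks and exchange tricks both occur}\label{small}

We begin with three external nodes. The two lists
\[
(1,2,4),\ (2,3,4),\ (3,1,4)\qquad\text{and}\qquad(2,1,4),\ (3,2,4),\ (1,3,4)
\]
have the same unordered pairs \eqref{pairs} and no row in common. After a shift, both are realizable. So with sorted colors, a graph with six nodes can already be regrouped into new tetrahedra. Each pair of $E_3$ has been reversed, which is the \emph{turn-over trick}.

Next take $m\in\mathbb R^3$ and $\xi\ne0$, and consider the eight corners $m+\xi s$, $s\in\{\pm1\}^3$, of a cube. Call a corner \emph{even} if $s_1s_2s_3=1$, and \emph{odd} otherwise. In any two coordinates, the four even corners show each sign pattern once, and so do the four odd corners. Replacing the even corners by the odd ones therefore preserves even the ordered pairs. This familiar move on three-way tables is an \emph{exchange trick}, and it works for both initial colors.

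\section{One tree can generate about $n^{n/2}$ graphs}

In this section we prove matching lower and upper bounds. Let $g_{\rm sort}(n)$ and $g_{\rm ord}(n)$ be the largest number of pairwise non-congruent 3D graphs generated by the 2-layer 3-WL tree of a root with $n$ external nodes, for sorted and ordered colors respectively.

\begin{theorem}\label{count}
As $n\to\infty$,
\[
g_{\rm sort}(n)=\Big(\Big(\frac{4\sqrt2}{e^2}+o(1)\Big)\sqrt n\Big)^n,\qquad
g_{\rm ord}(n)=\Big(\Big(\frac{2}{e^2}+o(1)\Big)\sqrt n\Big)^n .
\]
\end{theorem}

Fix the root in space, and call a set of external nodes that gives it the prescribed label a \emph{placement}. Each generated congruence class accounts for at least one and at most $2(n+3)^3$ placements. So it is enough to count placements. All logarithms and entropies are natural.

\subsection{Greedy matchings are numerous}

The following lemma is a standard kind of random greedy count; compare Keevash [7]. We include a proof of the form we need.

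\begin{lemma}\label{greedy}
Fix $0<\delta<1$. Consider a 3-partite 3-uniform hypergraph with $N$ vertices in each part, in which every vertex lies in exactly $D$ edges and any two vertices lie in at most one edge. If $D$ is large enough in terms of $\delta$, and $1\le n\le(1-\delta)N$, then the number of matchings with $n$ edges is at least
\[
\frac12\Big(\frac{(1-\delta)Dn^2}{e^2N^2}\Big)^n .
\]
\end{lemma}

\begin{proof}
Implied constants depend only on $\delta$. Note that $D\le N$. Repeatedly choose a uniformly random remaining edge and delete its three vertices. After $i$ steps there are $N_i=N-i$ vertices in each part. Let $M_i$ be the number of remaining edges and $d_v$ the current degree of $v$. Put
\[
\rho_i=D(N_i/N)^2,\qquad \varepsilon_v=d_v-\rho_i,\qquad S_i=\sum_v\varepsilon_v^2,
\]
where the sum is over the remaining vertices. Abort at the first $i<n$ with $S_i>3\delta^2N_i\rho_i^2$, and keep $S$ constant from then on. As long as we have not aborted, Cauchy--Schwarz gives
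\begin{equation}\label{edges}
|M_i-N_i\rho_i|=\tfrac13\Big|\sum_v\varepsilon_v\Big|\le\tfrac13\sqrt{3N_iS_i}\le\delta N_i\rho_i .
\end{equation}
In particular $M_i=\Theta(ND)$.

Consider the next step. If the chosen edge avoids $v$, let $Z_v$ be the number of edges at $v$ that meet it. Otherwise let $Z_v=0$. Write $w\sim v$ if $w\ne v$ and a remaining edge contains both. Since two vertices lie in at most one edge, $Z_v\le3$. For the same reason, conditionally on the past,
\[
\E Z_v=\frac1{M_i}\sum_{w\sim v}(d_w-1)
=\frac{2(\rho_i+\varepsilon_v)(\rho_i-1)+\sum_{w\sim v}\varepsilon_w}{M_i}.
\]
Put $\Delta=\rho_i-\rho_{i+1}=2\rho_i/N_i-D/N^2$. By \eqref{edges},
\[
|\E Z_v-\Delta|=O(1/N)\cdot\Big(1+|\varepsilon_v|+\sqrt{S_i/N}+\frac1D\sum_{w\sim v}|\varepsilon_w|\Big).
\]
Multiply by $|\varepsilon_v|$ and sum over $v$. We have $|\varepsilon_v|\le D$, $\sum_v|\varepsilon_v|\le\sqrt{3NS_i}$ and $\sum_v\sum_{w\sim v}|\varepsilon_v\varepsilon_w|\le2DS_i$. Hence
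\[
\sum_v|\varepsilon_v|\,|\E Z_v-\Delta|=O(D+S_i/N).
\]
Also $\sum_v\E(Z_v-\Delta)^2=O(D)$, because $Z_v\le3$ and both $\E Z_v$ and $\Delta$ are $O(D/N)$. Since $S_{i+1}\le\sum_v(\varepsilon_v-Z_v+\Delta)^2$, there is a constant $K$ with
\[
\E[S_{i+1}\mid\text{past}]\le(1+K/N)S_i+KD .
\]
This also holds after aborting. From $S_0=0$ we get $\E S_n=O(ND)$. Aborting implies $S_n>3\delta^7ND^2$, so by Markov's inequality it has probability $O(1/D)\le1/2$.

By \eqref{edges}, each run of $n$ steps that does not abort has probability at most $\prod_{i<n}\big((1-\delta)DN_i^3/N^2\big)^{-1}$. Since $\prod_{i<n}N_i\ge n!$, there are at least $\frac12((1-\delta)D/N^2)^n(n!)^3$ such runs. A matching comes from at most $n!$ runs, and $n!\ge(n/e)^n$.
\end{proof}

\subsection{The lower bound}

For sorted colors, let each of the three parts be a copy of the set of 2-element subsets of $\{1,\dots,k\}$. Each ordered triple $(x,y,z)$ of distinct elements gives the edge $(\{y,z\},\{z,x\},\{x,y\})$. Any two of these pairs determine the triple, so Lemma~\ref{greedy} applies with
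\[
N=\tbinom k2,\qquad D=2(k-2).
\]
Fix $\delta$, and take the least $k$ with $(1-\delta)N\ge n$. Then $n/N\to1-\delta$ and $D\ge(2\sqrt2-o(1))\sqrt n$.

The set of vertices covered by a matching with $n$ edges can be chosen in at most
\[
\tbinom Nn^3\le\exp\Big(\Big(\frac{3h(\delta)}{1-\delta}+o(1)\Big)n\Big)
\]
ways, where $h$ is the binary entropy function. Matchings that cover the same set are groupings of the same $E_1,E_2,E_3$. Apply the pigeonhole principle and then let $\delta\to0$. We obtain multisets $E_1,E_2,E_3$ with at least $((2\sqrt2/e^2-o(1))\sqrt n)^n$ groupings, each consisting of $n$ distinct triples. After the shift \eqref{shift}, each of these groupings has $2^n$ placements. This is the lower bound for $g_{\rm sort}$.

For ordered colors, use ordered pairs and all triples in $\{1,\dots,k\}^3$. Then $N=k^2$ and $D=k$, and the same argument gives the lower bound for $g_{\rm ord}$. When $n=k^2$, this case also follows from the classical count $((1+o(1))k/e^2)^{k^2}$ of Latin squares [6].

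\subsection{An entropy bound for random matchings}

The upper bound must allow irregular multisets $E_i$ with repeated pairs. We use the random-order entropy method of Radhakrishnan [8] and of Linial and Luria [9], in a weighted form like those of [10, 11].

\begin{lemma}\label{entropy}
Take three disjoint sets of $n$ tokens. A \emph{block} consists of one token from each set. Let $X$ be any random partition of the tokens into blocks. Let $p(B)=\Pr[B\in X]$, and let $p(\alpha,\alpha')$ be the probability that two distinct tokens $\alpha,\alpha'$ lie in the same block of $X$. Then
\[
H(X)\le\sum_Bp(B)\log\frac1{p(B)}+n\int_0^1\log(s^2+\beta)\,ds,
\qquad \beta=\frac1n\sum_{\{\alpha,\alpha'\}}p(\alpha,\alpha')^2 .
\]
\end{lemma}

\begin{proof}
For a token $\alpha$ of the first set, let $X_\alpha$ be its block. Choose independent uniform numbers $s_\alpha\in[0,1]$, independently of $X$, and reveal the blocks in decreasing order of $s_\alpha$. Call $B\ni\alpha$ \emph{available} if it is disjoint from all blocks revealed before $X_\alpha$. Let $W_\alpha$ be the sum of $p(B)$ over the available $B\ni\alpha$. Use the chain rule, and compare the conditional law of $X_\alpha$ with $p(\cdot)/W_\alpha$ by Gibbs' inequality. This gives
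\[
H(X)\le\sum_\alpha\E\log\frac{W_\alpha}{p(X_\alpha)}
=\sum_Bp(B)\log\frac1{p(B)}+\sum_\alpha\E\log W_\alpha .
\]
Condition on $X$ and on $s_\alpha=s$. If the tokens of $B\ni\alpha$ lie in three different blocks of $X$, then $B$ is available with probability $s^2$. Let $\beta_\alpha(X)$ be the total $p$-weight of the other blocks $B\ni\alpha$. Since $\sum_{B\ni\alpha}p(B)=1$, the conditional mean of $W_\alpha$ is at most $s^2+\beta_\alpha(X)$. Moreover,
\[
\sum_\alpha\E\beta_\alpha(X)\le\sum_Bp(B)\sum_{\{\gamma,\gamma'\}\subset B}p(\gamma,\gamma')=n\beta .
\]
Apply Jensen's inequality, first conditionally and then over $X$ and $\alpha$.
\end{proof}

\subsection{The upper bound}

We treat sorted colors first. Fix a label with $F\ge1$ placements. Let $\mu_f$ be the multiplicity of a pair $f$ in its multiset, where pairs from different $E_i$ are regarded as different. Thus $\sum_f\mu_f=3n$. Make $\mu_f$ distinct tokens of type $f$.

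Choose a placement uniformly at random. Independently for each $f$, distribute its tokens by a uniformly random bijection among the $\mu_f$ nodes that use $f$. Each external node receives a block, so we get a random partition $X$. A block determines a row. Therefore $X$, together with one sign per block for the side of the root plane, determines the placement and all the bijections. Hence
\[
\log F+\sum_f\log\mu_f!\le H(X)+n\log2 .
\]
Let $P$ be the law of the row of a uniformly random external node of the random placement. A block $B$ with types $f_1,f_2,f_3$ and row $\tau$ has $p(B)=nP(\tau)/(\mu_{f_1}\mu_{f_2}\mu_{f_3})$. It follows that
\[
\sum_Bp(B)\log\frac1{p(B)}=nH(P)-n\log n+\sum_f\mu_f\log\mu_f .
\]
Lemma~\ref{entropy} now gives
\begin{equation}\label{master}
\frac{\log F}n\le\log2+H(P)-\log n+\frac1n\sum_f\log\frac{\mu_f^{\mu_f}}{\mu_f!}+\int_0^1\log(s^2+\beta)\,ds .
\end{equation}

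We next estimate $\beta$. Two types $f,f'$ from different multisets occur together in at most two rows. For each of the $\mu_f\mu_{f'}$ pairs of tokens of these types, $p(\alpha,\alpha')$ is the sum of $nP(\tau)/(\mu_f\mu_{f'})$ over those rows. Square and sum, noting that each row has three pairs of types. This gives $\beta\le6n\sum_\tau P(\tau)^2$.

Call $\tau$ \emph{heavy} if $P(\tau)\ge n^{-5/4}$, and let $\theta$ be the total probability of the heavy rows. At most two nodes of a placement share a row, so $nP(\tau)\le2$ for every $\tau$. Therefore
\[
\beta\le12\theta+6n^{-1/4}.
\]
We will use Shearer's inequality [12] in the form $2H(x,y,z)\le H(y,z)+H(z,x)+H(x,y)$. There are two cases.

\begin{itemize}
\item 1) $\theta\ge(\log n)^{-1/2}$. Each projection of the support of $P$ to two coordinates has at most $2n$ elements. Shearer's inequality for the uniform law on the support shows that the support has at most $(2n)^{3/2}$ elements. At most $n^{5/4}$ rows are heavy. So
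\[
H(P)\le\log2+\tfrac54\theta\log n+\tfrac32(1-\theta)\log(2n).
\]
The last two terms of \eqref{master} are bounded above by a constant, since $\mu^\mu/\mu!\le e^\mu$ and $\beta\le18$. Thus
\[
\frac{\log F}n\le\tfrac12\log n-\tfrac14\sqrt{\log n}+O(1),
\]
which is below the claimed bound for large $n$.

\item 2) $\theta<(\log n)^{-1/2}$. Then $\beta=o(1)$, uniformly over labels, and the integral in \eqref{master} is $-2+o(1)$. Under $P$, the $i$-th unordered pair equals $f$ with probability $\mu_f/n$. Ordering it adds at most $\log2$ to its entropy. Shearer's inequality gives
\begin{equation}\label{shearer}
H(P)\le\tfrac32\log(2n)-\frac1{2n}\sum_f\mu_f\log\mu_f .
\end{equation}
Now $(\mu!)^2=\prod_{i=1}^\mu i(\mu+1-i)\ge\mu^\mu$, so $\log(\mu^\mu/\mu!)\le\frac12\mu\log\mu$. Whatever repeated pairs gain in \eqref{master} is therefore lost in \eqref{shearer}, and
\[
\frac{\log F}n\le\tfrac12\log n+\tfrac52\log2-2+o(1).
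\]
\end{itemize}

This is the upper bound for $g_{\rm sort}$. For ordered colors the proof is the same, except that \eqref{shearer} holds with $\log n$ in place of $\log(2n)$. This completes the proof of Theorem~\ref{count}. \qed

\subsection{What each trick contributes}

The 2-layer tree of 3-FWL allows only symmetry tricks, and its largest number of placements is $2^n$. Passing to 3-WL with ordered colors allows exchange tricks, which multiply the worst case by about $\sqrt n/e^2$ per node. Sorting the colors allows turn-over tricks, which multiply it by a further $2\sqrt2$ per node. So the edge equalities forced by these tricks still leave superexponentially many graphs.

\section{Can edge equality analysis avoid the tricks?}

Theorem~\ref{count} describes the worst root. One could try to choose a better root, either at random or as a face of the convex hull, which has no external nodes on one of its sides. One could also test a root before using it. This section gives an obstruction to each of these plans, for both initial colors.

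\subsection{Almost every root can have exchange tricks}

In this subsection $n$ is the total number of nodes.

\begin{theorem}\label{roots}
Let $r\ge3$ and $n\ge r^4$ be integers, and put $t=\lfloor n/r^4\rfloor$. There is a 3D graph with $n$ nodes in which all but at most $8n^3/r$ of the 3-tuples are roots with at least $2^t$ realizable groupings. Its convex hull is a tetrahedron, and each face is such a root.
\end{theorem}

For $r=\lfloor n^{1/4}\rfloor$, all but a fraction $O(n^{-1/4})$ of the tuples have a wrong grouping. For $r=800$ and large $n$, at least $99\%$ of them have exponentially many.

Here is an example of the building block. Let $ABC$ be an equilateral triangle inscribed in the unit circle about the origin. The four coplanar points $0,2A,2B,2C$ have rows $(1,1,1)$, $(1,7,7)$, $(7,1,7)$, $(7,7,1)$, which are the even corners of a cube. Every triangle has four such points.

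\begin{lemma}\label{planar}
For any non-collinear $A,B,C$, there are four points in their plane whose rows with respect to $(A,B,C)$ are the even corners of a cube.
\end{lemma}

\begin{proof}
Let $(q_{ij})$ be the symmetric matrix of the quadratic part of $Q$, and let $T$ be its trace. By Section~\ref{place}, this matrix is negative semidefinite with kernel $\mathbb R\one$. Hence $T<0$ and $2(q_{12}+q_{13}+q_{23})=-T$. By \eqref{shift}, the coordinates of $\nabla Q$ always sum to $1$. Since the matrix has rank two, $\nabla Q$ takes every value with this property.

At an even corner, $s_js_k=s_i$ whenever $\{i,j,k\}=\{1,2,3\}$. With this convention for $j,k$,
\[
Q(m+\xi s)=Q(m)+\xi^2T+\xi\sum_{i=1}^3s_i\big(\partial_iQ(m)+2\xi q_{jk}\big).
\]
Take $\xi=1/T$. The three numbers $-2\xi q_{jk}$ sum to $1$, so we can choose $m$ with $\partial_iQ(m)=-2\xi q_{jk}$ for all $i$. Adding a multiple of $\one$ to $m$ does not change the gradient, and lets us arrange that $Q(m)=-\xi^2T$. Then $Q$ vanishes at all four even corners.
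\end{proof}

\begin{proof}[Proof of Theorem~\ref{roots}]
Choose $A_1,\dots,A_r$ in the horizontal plane at height $0$, with no three collinear. For every three of them, take the four points of Lemma~\ref{planar} and make $t$ copies, lifted vertically. Call each copy a \emph{gadget}. Give all gadgets distinct large integer heights.

Consider a gadget for $A,B,C$ at height $H$, and a root whose nodes lie vertically above $A,B,C$ at heights $h_1,h_2,h_3$. The rows of the gadget are its planar rows translated by
\[
\big((H-h_1)^2,\ (H-h_2)^2,\ (H-h_3)^2\big).
\]
They are thus the even corners of a cube for all $h_1,h_2,h_3$, and for every order of the root.

When $h_1=h_2=h_3=0$, equation \eqref{shift} gives $Q=H^2+O(1)$ at the odd corners, with a constant depending only on $A_1,\dots,A_r$. So, if the heights are large enough, the odd corners have positions whose heights are within $1/4$ of $H$. By continuity there is an $\eta\in(0,1)$ with the following property. For all gadgets and all $h_1,h_2,h_3\in[0,\eta]$, all eight corners have positions strictly above the root plane, with heights within $1/3$ of $H$.

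Now put $n-4t\binom r3-16t-4$ distinct nodes on the $r$ vertical segments $\{A_i\}\times[0,\eta]$, as evenly as possible. Take any root on three different segments. Each of its $t$ gadgets can independently be replaced by the positions of the odd corners. The nodes stay distinct, because of their heights. By Section~\ref{small} the label does not change. The $8t$ rows involved are distinct, so we obtain $2^t$ different realizable groupings.

Finally, add the four vertices of a tetrahedron that contains all these nodes in its interior. For each face, choose $t$ small balls inside the tetrahedron. Choose all $4t$ balls disjoint from each other and from the finitely many positions used above. The rows of the points of a ball, with respect to its face, contain an open subset of $\mathbb R^3$, and hence contain all corners of a small cube. Place four nodes in the ball at the even corners. Then each face also has at least $2^t$ realizable groupings, and the graph has $n$ nodes.

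The number of nodes outside the segments is
\[
4t\binom r3+16t+4\le\frac{2n}{3r}+\frac{20n}{r^4}\le\frac{38n}{27r}<n .
\]
Each segment has at most $n/r+1\le28n/(27r)$ nodes. So the fraction of 3-tuples that do not lie on three different segments is at most $3(38+28)/(27r)<8/r$.
\end{proof}

\subsection{Detecting a wrong grouping is NP-complete}

\begin{theorem}\label{np}
Fix the root $a=(0,0,0)$, $b=(1,0,0)$, $c=(0,1,0)$. Given the rows of the external nodes of a 3D graph, all with integer entries, it is NP-complete to decide whether the root has a second realizable grouping.
\end{theorem}

\begin{proof}
The problem is in NP. A grouping is realizable exactly when each of its rows has $Q\ge0$, occurs at most twice, and occurs only once if $Q=0$. Here
\[
Q(x,y,z)=x-\tfrac14(x-y+1)^2-\tfrac14(x-z+1)^2 .
\]

Colbourn, Colbourn and Stinson [13] proved that the following problem is NP-complete: given a partial Latin square and one completion $L$, decide whether there is another completion. Let the order of the square be $k$. For each empty cell $(i,j)$, create a node with row
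\[
\big(i,\ k+j,\ 2k+L(i,j)\big)+4k^2\one .
\]
Every triple of this form, with any symbol in place of $L(i,j)$, has $Q>0$.

The three coordinates have disjoint ranges. In any grouping, the first entry of a triple occurs in a pair of $E_2$ and in a pair of $E_3$, so it lies in the first range. The same reasoning applies to the other entries. Thus a grouping fills each empty cell once, and uses each missing row--symbol pair and each missing column--symbol pair once. So the groupings are exactly the completions, and all of them are realizable.
\end{proof}

\subsection{Future work}

We have not found a finite 3D graph in which every root has a wrong grouping, and we have not proved that none exists. We also do not know whether the multiset of all one-round 3-WL labels determines every 3D graph. By Theorem~\ref{roots}, a proof that looks for a root with a unique grouping cannot rely on a typical root or on a face of the convex hull.

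\section*{References}
{\small

[1] Xu W. Is 3-(F)WL enough to distinguish all 3D graphs? arXiv:2402.08429, 2024.

[2] Delle Rose V, Kozachinskiy A, Rojas C, Petrache M, Barcel\'o P. Three iterations of $(d-1)$-WL test distinguish non isometric clouds of $d$-dimensional points. NeurIPS, 2023.

[3] Hordan S, Amir T, Gortler S J, Dym N. Complete neural networks for complete Euclidean graphs. AAAI, 2024.

[4] Li Z, Wang X, Huang Y, Zhang M. Is distance matrix enough for geometric deep learning? NeurIPS, 2023.

[5] Pozdnyakov S N, Ceriotti M. Incompleteness of graph neural networks for points clouds in three dimensions. arXiv:2201.07136, 2022.

[6] van Lint J H, Wilson R M. A Course in Combinatorics, 2nd ed., Chapter 17. Cambridge University Press, 2001.

[7] Keevash P. Counting designs. Journal of the European Mathematical Society, 2018, 20: 903--927.

[8] Radhakrishnan J. An entropy proof of Bregman's theorem. Journal of Combinatorial Theory, Series A, 1997, 77: 161--164.

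[9] Linial N, Luria Z. An upper bound on the number of Steiner triple systems. Random Structures \& Algorithms, 2013, 43: 399--406.

[10] Cuckler B, Kahn J. Entropy bounds for perfect matchings and Hamiltonian cycles. Combinatorica, 2009, 29: 327--335.

[11] Kwan M, Safavi R, Wang Y. Counting perfect matchings in Dirac hypergraphs. arXiv preprint, 2024.

[12] Chung F R K, Graham R L, Frankl P, Shearer J B. Some intersection theorems for ordered sets and graphs. Journal of Combinatorial Theory, Series A, 1986, 43: 23--37.

[13] Colbourn C J, Colbourn M J, Stinson D R. The computational complexity of recognizing critical sets. Graph Theory Singapore 1983, Lecture Notes in Mathematics 1073, 1984: 248--253.

}

\end{document}
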